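# THE COST OF ONE-STEP LOOKAHEAD FOR BOLTZMANN SAMPLING AT LOW TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The OneStep acquisition learns a Boltzmann distribution by choosing the energy evaluation that most reduces the expected KL error of a Gaussian process (GP) surrogate. We ask how many evaluations it needs as the inverse temperature $\eta$ grows. The answer is a stretched exponential. For every GP with Hölder paths, $\exp(O((\eta\log\eta)^{2/3}))$ noisy evaluations suffice. At inverse-polynomial accuracy, this order is necessary for the standard Matérn-1/2 prior on an interval, although a fixed grid needs only polynomially many. On finite state spaces we find the exact worst-case constant in the exponent. The practical approximations behave differently: two are exponential in $\eta$, and the third is inconsistent. We show that the cost of lookahead is determined by the tail of the imagined observation. Replacing its Gaussian law by a Student-$t$ law makes the cost polynomial.

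## 1 INTRODUCTION

Many physical targets have the form
$$p_\eta(dx)\propto e^{\eta f(x)}\mu(dx),$$
where the negative energy $f$ is costly to evaluate. Anonymous (2027) model $f$ by a GP and derive OneStep, the query that is Bayes-optimal when one evaluation remains. They give three approximations, called L1, L2 and L3. Their theory covers a single step, and their experiments fix $\eta=1$. What happens when the step is repeated at low temperature, and does the choice of approximation then matter?

A heuristic suggests the answer. Consider a region whose posterior standard deviation is $\sigma$ and whose posterior mean lies $\sigma$ below the best value. It has a constant chance of holding most of the target mass, but its current Gibbs weight is about $e^{-\eta\sigma}$. One noisy observation moves its mean by about $\sigma^2$, so it closes the gap with probability about $e^{-1/\sigma^2}$. At $\sigma=\eta^{-1/3}$, both numbers are $e^{-\eta^{2/3}}$. The value of refining the current mode decays only polynomially with time, so OneStep keeps refining it.

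**Contributions.** We make this picture rigorous.

- We give matching upper and lower bounds on the logarithm of the query cost, for any symmetric, unit-variance law of the imagined observation. The lower bound holds for one fixed, stationary, zero-mean prior.
- We determine the sharp constant for exact OneStep on finite state spaces.
- We separate L1, L2 and L3 from the exact rule, and give a modification with polynomial cost and no temperature-dependent tuning.

## 2 RELATED WORK

Guarantees for sampling with bandit feedback mostly concern policies that query from a Gibbs measure (Pedramfar & Ravanbakhsh, 2026). The final-policy bounds of Anonymous (2027) are of this kind and are exponential in $\eta$. Qing et al. (2026) analyze a relative of L1 under a weighted squared loss. They restrict queries to high-variance points, and their average-case bound contains a factor $e^{2\eta^2}$. We analyze OneStep itself, with no such restriction.

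OneStep is a finite-temperature knowledge gradient. Known results for that family include consistency (Frazier et al., 2008; Bect et al., 2019), limiting allocations for independent arms (Ryzhov, 2016), and finite-time bounds under a submodularity assumption (Wang & Powell, 2018). Mussmann (2026) bounds the risk of myopic design in linear regression. We know of no earlier result that determines the dependence on temperature.

That one observation can be nearly worthless when many are valuable is classical (Radner & Stiglitz, 1984). Frazier & Powell (2010) discuss the consequences for the knowledge gradient and propose valuing repeated measurements. Student-$t$ acquisitions arise when a variance is unknown (Chick et al., 2010; Benassi et al., 2011), with degrees of freedom that grow with the data. We keep them fixed. Our proofs borrow the supermartingale viewpoint of Bect et al. (2019) and use a form of the screening effect in kriging (Stein, 2002).

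## 3 METHOD

**Setup and objective.** A *model* consists of a compact set $\mathcal X\subset\mathbb R^d$, a probability measure $\mu$ on it, and a prior $f\sim\mathcal{GP}(m_0,k)$ with $k(x,x)\le1$. It is *regular* if, for some $\alpha>0$, the $\alpha$-Hölder seminorm $H$ of $f$ satisfies $\mathbb EH^2<\infty$. This includes finite state spaces, and RBF and Matérn kernels with Hölder prior means. A query returns $y_t=f(x_t)+\epsilon_t$ with independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$ is fixed.

After $t$ queries, let $m_t$, $\Sigma_t$ and $s_t^2$ be the posterior mean, covariance and variance. The learned distribution is $\pi_t\propto e^{\eta m_t}\mu$. The query cost is
$$T(\varepsilon)=\min\{T\ge1:\ \mathbb E\,D_{\rm KL}(\pi_T\|p_\eta)\le\varepsilon\}.$$
In a regular model, averaging repeated evaluations on a grid estimates $f$ uniformly at a polynomial rate. A fixed design therefore has cost polynomial in $\eta/\varepsilon$.

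### 3.1 LOOKAHEAD RULES

Write $\pi(u)=\int u\,d\pi$ and $r_x=\Sigma_t(\cdot,x)/\sqrt{\lambda+s_t^2(x)}$. Let $Z$ be a symmetric random variable with unit variance, representing the imagined observation. **OneStep-$Z$** queries a maximizer of
$$a_t(x)=\Phi_t(\eta r_x),\qquad \Phi_t(u)=\mathbb E_Z\log\pi_t(e^{Zu}),$$
with ties broken by any fixed measurable rule.

A Gaussian $Z$ gives **exact OneStep**. A $Z$ supported on a fixed set of at least two Gauss–Hermite nodes gives **L3**. **L1** uses $\Phi_t(u)=\frac12\mathrm{Var}_{\pi_t}(u)$, and **L2** adds one eighth of the fourth cumulant of $u$.

### 3.2 QUERY COST

Define
$$\Lambda(z)=-\log\mathbb P(|Z|\ge z),\qquad 
\Psi(\eta)=\inf_{z\ge1}\Big\{\Lambda(z)+\frac{\eta\log\eta}{z+\sqrt{\log\eta}}\Big\}.$$
For L1, use the function $\Lambda$ of a random sign. The *Matérn-1/2 model* has $\mathcal X=[0,1]$, uniform $\mu$, $m_0=0$ and $k(x,y)=e^{-|x-y|}$.

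**Theorem 1 (The tail determines the cost).** *Fix OneStep-$Z$ or L1. The following hold for all large $\eta$, with positive constants independent of $\eta$.*

*(a) For every regular model and every $\theta\ge0$,*
$$\log T(\eta^{-\theta})\le C\,(\Psi(\eta)+\log\eta).$$

*(b) For the Matérn-1/2 model there is a $\theta$ such that*
$$\log T(\eta^{-\theta})\ge c\,\Psi(\eta)-C\log\eta.$$

Evaluating $\Psi$ gives the following orders.

| Rule | $\log T$ |
|---|---|
| L1 and L3 | $\eta\sqrt{\log\eta}$ |
| Exact OneStep | $(\eta\log\eta)^{2/3}$ |
| Laplace $Z$ | $(\eta\log\eta)^{1/2}$ |
| Student-$t$ $Z$ | $O(\log\eta)$ |

The same prior also makes the rules slow at constant accuracy.

**Corollary 1 (Learning curves).** *In the Matérn-1/2 model, for large $\eta$, exact OneStep satisfies*
$$\mathbb E\,D_{\rm KL}(\pi_T\|p_\eta)\ge\frac{\eta}{(\log(\eta T))^{C}}\qquad\text{for all }T\le e^{c\eta^{2/3}}.$$
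*In particular, $T(1)\ge\exp(\eta^{c'})$ for some $c'>0$. For L1 and L3, at each $T\le e^{c\eta}$ the KL error is at least $c\eta$ with probability at least $c$.*

For a worst-case prior, the exponent $2/3$ is already attained at constant accuracy, and the leading constant can be computed.

**Theorem 2 (Sharp constant).** *Fix $K\ge4$ and $\varepsilon>0$. For exact OneStep, with the supremum taken over all models on $K$ states,*
$$\log\sup T(\varepsilon)=(1+o(1))\Big(\frac{3(1+\lambda)}{16}\Big)^{1/3}(\eta\log\eta)^{2/3}.$$

Anonymous (2027) observe that the L2 score can be negative. This can prevent learning altogether.

**Proposition 1 (L2 is inconsistent).** *Take two states, uniform $\mu$ and independent $\mathcal N(0,1)$ values. If $\eta^2>8(1+\lambda)$, then with positive probability L2 never queries one of the states, and its expected KL error does not tend to zero.*

Appendix A contains the proofs.

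## 4 DISCUSSION

**Choice of lookahead.** Every OneStep-$Z$ reduces to L1 in the limit of small updates. The expansion that motivates L1 and L2 therefore cannot distinguish a polynomial rule from an exponential one at leading order. They differ in the weight given to surprising observations. Heavy tails keep uncertain regions competitive, and they require no change to the GP or its posterior update.

**Limitations.** We assume a correct prior, fixed positive noise, sequential queries and exact integration over $\pi_t$. The lower bounds do not cover the RBF kernel used in the experiments of Anonymous (2027), or smoother Matérn kernels. For the Matérn-1/2 model, our bounds match at inverse-polynomial accuracy but not at constant accuracy. We have not optimized the degree of the Student-$t$ bound or tested that rule experimentally.

## AI STATEMENT

This paper, including its proofs, was written by an AI system.

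## A LOOKAHEAD THEORY

We first reduce the acquisition to a comparison between two sets, which gives the upper bound. We then treat the Matérn-1/2 model, finite state spaces and L2.

**Common notation.** Put $\kappa=\eta\sqrt{1+\lambda}$ and $a_t^*=\max_xa_t(x)$. Let $\mathbb E_t$ denote expectation given the first $t$ observations. Constants $c,C>0$ may change between lines and never depend on $\eta$ or $T$. The posterior error is
$$R_t=\mathbb E_tD_{\rm KL}(\pi_t\|p_\eta)=\mathbb E_t\log\pi_t(e^{\eta(f-m_t)})=\mathbb E_t\log\mu(e^{\eta f})-\log\mu(e^{\eta m_t}).$$
The subtracted term is a convex function of a martingale, so $R_t$ is a supermartingale under every policy.

We use two elementary inequalities. For all real $y,y_0$ and every set $S$,
$$\log(1+e^y)\le e^{y_0}+(y-y_0)_+, \tag{1}$$
$$\pi(S)\ge\tfrac12\ \text{ and }\ p(S)\le e^{-y}\quad\Longrightarrow\quad D_{\rm KL}(\pi\|p)\ge y/2-\log2. \tag{2}$$

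### A.1 Comparing two sets

Define $V(q,b)=\frac12\mathbb E\log(1+2q(\cosh(bZ)-1))$, or $V(q,b)=qb^2/2$ for L1. It is nondecreasing in $q,b\ge0$.

**Lemma 1.** *Let $S,S'$ be disjoint, with $q=\pi_t(S)\pi_t(S')>0$. Let $w$ be the posterior standard deviation of $W=\eta(\pi_t(f\mid S)-\pi_t(f\mid S'))$. Then*
$$\Phi_t(u)\ge V\big(q,|\pi_t(u\mid S)-\pi_t(u\mid S')|\big),\qquad a_t^*\ge V\big(q,w^2/(2\kappa)\big). \tag{3}$$
*On a finite space,*
$$\Phi_t(u)\le\sum_{i<j}V\big(\pi_t(i)\pi_t(j),|u_i-u_j|\big). \tag{4}$$
*For OneStep-$Z$ and every $z\ge1$,*
$$V(q,b)\ge\tfrac1{16}e^{-\Lambda(z)}\min(1,b^2)\min(1,qe^{bz}). \tag{5}$$
*In particular $V(q,b)\ge cq\min(1,b^2)$, which also holds for L1.*

*Proof.* Averaging over the sign of $Z$ gives
$$\Phi_t(u)=\tfrac12\mathbb E\log\iint\cosh\big(Z(u(x)-u(x'))\big)\,\pi_t(dx)\pi_t(dx').$$
Apply Jensen's inequality on $S\times S'$ and $S'\times S$, and use $\cosh\ge1$ elsewhere. This gives the first part of (3). Subadditivity of $\log(1+\cdot)$ gives (4). For L1, use $\Phi_t(u)=\frac14\iint(u(x)-u(x'))^2\,\pi_t(dx)\pi_t(dx')$ instead.

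Expanding one copy of $W$ in its variance gives $w^2\le2\eta\max_x|\mathrm{Cov}_t(W,f(x))|$. At a maximizing $x$, the two conditional means of $\eta r_x$ differ by
$$|\mathrm{Cov}_t(W,f(x))|\big/\sqrt{\lambda+s_t^2(x)}\ \ge\ w^2/(2\kappa).$$
This proves the second part of (3).

For (5), restrict to $|Z|\ge z$. Use $2(\cosh y-1)=e^y(1-e^{-y})^2$, and note that $1-e^{-y}$ and $\log(1+y)$ are both at least $\frac12\min(1,y)$. The last claim follows with $z=1$, since unit variance implies $\Lambda(1)<\infty$. □

The next lemma shows that a large error must come from a set whose weight is not too small relative to its uncertainty.

**Lemma 2.** *Partition $\mathcal X$ into at most $K$ cells. Let $\omega_t$ be the posterior expectation of the largest oscillation of $f-m_t$ on a cell. If $R_t>\varepsilon+\eta\omega_t$, then some pair of cells has*
$$\frac\varepsilon K\le w\le2\eta,\qquad q\ge\frac{\varepsilon}{2K^2}e^{-w\zeta(w)},\qquad \zeta(w)=\sqrt{2\log(2Kw/\varepsilon)}.$$

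*Proof.* Discard cells of zero mass. Let the others have masses $p_i=\pi_t(S_i)$, with $p_1\ge1/K$. Put $\xi_i=\eta\pi_t(f-m_t\mid S_i)$ and $W_i=\xi_i-\xi_1$. Each $W_i$ is centered Gaussian with standard deviation at most $2\eta$. Since $\mathbb E_t\xi_1=0$,
$$\varepsilon<\mathbb E_t\log\sum_ip_ie^{W_i}\le\sum_i\mathbb E_t\log\big(1+p_i(e^{W_i}-1)_+\big).$$
Choose an $i$ whose term is at least $\varepsilon/K$, and pair $S_i$ with $S_1$. That term is at most $\mathbb E_t(W_i)_+\le w$, so $w\ge\varepsilon/K$.

Now apply (1) with $y=W_i+\log p_i$ and $y_0=\log(\varepsilon/(2K))$. With $g=y_0-\log p_i$, this gives $\varepsilon/(2K)\le\mathbb E_t(W_i-g)_+$. For $g\ge0$ the right side is at most $we^{-g^2/(2w^2)}$. Hence $g\le w\zeta(w)$, and $q=p_1p_i$ satisfies the claim. □

### A.2 The upper bound

While the error is large, some query has a non-negligible score. The selected point must then have non-negligible variance, which can happen only a limited number of times.

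*Proof of Theorem 1(a).* Let $\varepsilon=\eta^{-\theta}$. Take $K\le\eta^C$ cells of diameter at most $\delta$, where $2\eta\delta^\alpha\mathbb EH\le\varepsilon/2$. The Hölder seminorm of $m_t$ is at most $\mathbb E_tH$, so $\omega_t\le2\delta^\alpha\mathbb E_tH$. Let $\tau$ be the first time that $R_t\le\varepsilon/2+\eta\omega_t$.

For $t<\tau$, apply Lemma 2 with $\varepsilon/2$. Then $\zeta(w)\le\zeta:=C\sqrt{\log\eta}$ and $b:=w^2/(2\kappa)\ge\eta^{-C}$. For every $z\ge1$,
$$w\zeta-\frac{zw^2}{2\kappa}\le\min\Big\{2\eta\zeta,\frac{\zeta^2\kappa}{2z}\Big\}\le\frac{C\eta\log\eta}{z+\sqrt{\log\eta}}. \tag{6}$$
Combining (3), (5) and (6), and optimizing over $z$, gives $a_t^*\ge e^{-C(\Psi+\log\eta)}$. For L1, the same bound follows from $V=qb^2/2$ and $w\zeta\le2\eta\zeta$.

Since $\|r_x\|_\infty\le s_t(x)/\sqrt\lambda$, every score satisfies $a_t(x)\le C\eta^2s_t(x)$. Each query selected before $\tau$ therefore has variance above $v=e^{-C(\Psi+\log\eta)}$.

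If a set of diameter $\delta'$ contains $j$ queries, averaging their observations shows that
$$s_t^2\le\delta'^{\,2\alpha}\,\mathbb EH^2+\lambda/j$$
on that set. Choose $\delta'$ to make the first term at most $v/2$. Covering $\mathcal X$ by such sets shows that at most $T_0=\lceil Cv^{-1-d/(2\alpha)}\rceil$ queries can have variance above $v$. Thus $\tau\le T_0$, and optional stopping gives
$$\mathbb ER_{T_0}\le\mathbb ER_\tau\le\varepsilon/2+2\eta\delta^\alpha\mathbb EH\le\varepsilon.\qquad\square$$

### A.3 The Matérn-1/2 model

Extend the process to $\mathbb R$. Then $\Sigma_t$ is the reproducing kernel of $H^1(\mathbb R)$ under the norm
$$\|h\|_t^2=\tfrac12\int(h'^2+h^2)+\lambda^{-1}\sum_{i\le t}h(x_i)^2,$$
and $m_t=\lambda^{-1}\sum_{i\le t}\Sigma_t(\cdot,x_i)y_i$. We need four properties, valid for every design.

**Lemma 3.**

1. *$0\le\Sigma_t(x,y)\le s_t^2(x)$ and $s_t^2(y)\le2s_t^2(x)+4|x-y|$.*
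2. *If an interval of length $\ell$ contains $j$ queries, then $s_t^2\le2\ell+\lambda/j$ on it.*
3. *$|h(y)-\lambda^{-1}\sum_{i\le t}\Sigma_t(y,x_i)h(x_i)|\le s_t(y)\|h\|_0$.*
4. *For $U=(x-\rho,x+\rho)$, there are $\beta_\pm$ with $|\beta_-|+|\beta_+|\le s_t(x)/\sqrt\rho$ such that*
$$\Sigma_t(x,y)=\beta_-\Sigma_t(x-\rho,y)+\beta_+\Sigma_t(x+\rho,y)\qquad(y\notin U).$$

*Proof.* The function $\Sigma_t(x,\cdot)/s_t^2(x)$ uniquely minimizes $\|g\|_t$ subject to $g(x)=1$. Clipping its values to $[0,1]$ cannot increase the norm, which proves the first claim. The rest of item 1, and item 2, follow from $\mathrm{Var}(f(x)-f(y))\le2|x-y|$. The difference in item 3 equals $\langle h,\Sigma_t(y,\cdot)\rangle_0$, and $\|\Sigma_t(y,\cdot)\|_0\le s_t(y)$.

For item 4, consider functions $g$ on $\bar U$ that are $\langle\cdot,\cdot\rangle_t$-orthogonal to every function vanishing outside $U$. These include the restriction of $\Sigma_t(\cdot,y)$ for $y\notin U$. Such a $g$ uniquely minimizes the norm on $U$ given its endpoint values. Hence $g(x)=\beta_-g(x-\rho)+\beta_+g(x+\rho)$ for fixed coefficients $\beta_\pm$.

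Choose the endpoint values $\operatorname{sign}\beta_\pm$. Clipping shows that $|g|\le1$. For the unit tent function $\chi$ on $U$,
$$\|\chi g\|_t^2=\langle g,\chi^2g\rangle_t+\tfrac12\int\chi'^2g^2\le1/\rho.$$
Therefore $|\beta_-|+|\beta_+|=(\chi g)(x)\le s_t(x)/\sqrt\rho$. □

The lower bound considers two small intervals beside the maximum. Once one has been measured well, we lower the observations from the other. The rule then abandons that interval before learning whether it contains the maximum.

**Lemma 4 (Stalling).** *For OneStep-$Z$ or L1, there are $\sigma_0\in(0,1/4)$ and $C_0$ with the following property for large $\eta$. Suppose that $\sigma\le\sigma_0$, that $\log(1/\sigma)\le\zeta^2\le\log\eta$, and that*
$$\min\{\eta\zeta\sigma,\ \Lambda(\zeta/\sigma)\}\ge C_0\log(\eta T). \tag{7}$$
*Then $\mathbb P\big(D_{\rm KL}(\pi_T\|p_\eta)\ge\eta\sigma\big)\ge e^{-C_0\zeta^2}$.*

*Proof.* **Two intervals.** Let $f_0$ be a prior draw and $F=\max_{[0,1]}f_0$. Some fixed subinterval of length $2\sigma^2$ contains a maximizer with probability at least $\sigma^2$. Split it into disjoint halves.

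By pigeonholing and Lemma 3(2), there is an integer $n\asymp\sigma^{-2}$ such that a half containing $n$ queries has a point with $s_t\le\sigma/100$. Run the rule on $f_0$, and let $\tau$ be the first time that either half contains $n$ queries. Name the halves $I,I'$ so that the event
$$\mathcal E_0=\{I\cup I'\text{ contains a maximizer, and }I\text{ has fewer than }n\text{ queries at time }\tau\wedge T\}$$
has probability at least $\sigma^2/2$.

Let $J$ be the middle half of $I$, and $J'$ the middle half of $J$. Let $\varphi$ be the trapezoid supported on $I$ and equal to one on $J$. Then $\|\varphi\|_0\le3/\sigma$.

**An auxiliary experiment.** Let $Q$ be the law under which the rule receives
$$y_i=f_0(x_i)-G\varphi(x_i)\mathbf 1\{i>\tau\}+\epsilon_i,\qquad G=100C_1\zeta\sigma,$$
with $C_1\ge1$ chosen below. This leaves the probability of $\mathcal E_0$ unchanged. Under $Q$, the posterior of $f_0$ is Gaussian with covariance $\Sigma_t$. Call its mean $\tilde m_t$. The mean computed by the rule is
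$$m_t=\tilde m_t-GD_t,\qquad D_t=\lambda^{-1}\sum_{\tau<i\le t}\Sigma_t(\cdot,x_i)\varphi(x_i).$$
At most $n$ queries lie in $I$ up to time $\tau$. For $t\ge\tau$, Lemma 3(1) and 3(3) therefore give
$$\varphi-3s_t/\sigma-ns_t^2/\lambda\ \le\ D_t\ \le\ \varphi+3s_t/\sigma. \tag{8}$$
Also, $D_t$ is the kernel ridge fit to the values $\varphi(x_i)\mathbf 1\{i>\tau\}$. Comparing its objective with that of $\varphi$ gives $\|D_t\|_0^2\le9/\sigma^2+n/\lambda$.

**A confidence event.** For $C_1$ large and $\sigma_0$ small, the following hold for all $t$ with $Q$-probability at least $1-\sigma^3$:

- $f_0$ and $\tilde m_t$ are $\frac13$-Hölder with constant $1/\sigma$;
- $|f_0(y)-f_0(y')|\le G/100$ whenever $|y-y'|\le2\sigma^2$;
- $|\tilde m_t(y)-f_0(y)|\le G/100$ whenever $s_t(y)\le\sigma$.

The first follows from Doob's inequality, because the $\frac13$-Hölder seminorm of $f_0$ has a finite fourth moment. It reduces the other two to a grid of spacing $\sigma^6$. For the second, use Gaussian tails. For the third, start when the standard deviation at a grid point first falls to $2\sigma$ or below. From then on, its posterior mean is a martingale closed by a Gaussian of variance at most $4\sigma^2$, so Doob's exponential inequality applies. Each failure probability is at most $2e^{-cC_1^2\zeta^2}\le2\sigma^{cC_1^2}$, and a union bound finishes the argument.

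Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$, so that $Q(\mathcal E)\ge\sigma^2/4$. We next work on $\mathcal E$, at times $\tau\le t<T$.

**Some query always has polynomial value.** Since $1/\sigma\le\eta$ and $\|GD_t\|_0\le C\zeta$, the mean $m_t$ is $\frac13$-Hölder with constant $2\eta$. It is thus within $2/\eta$ of its maximum on an interval of length $\eta^{-6}$.

Apply Lemma 1 to the halves $S,S'$ of that interval, for which $q\ge c\eta^{-12}$. The unit tent $h$ on $S$ has $\pi_t(h\mid S)\ge c$ and $\|h\|_t^2\le C(\eta^6+T)$. The reproducing property gives $w\ge c\eta/\|h\|_t$. Hence
$$a_t^*\ge(\eta T)^{-C}. \tag{9}$$

**The rule abandons $J'$.** Take $v=c_1\sigma^2$, with $c_1$ so small that $3\sqrt v/\sigma+nv/\lambda\le1/10$ and $v\le\sqrt\lambda\,\sigma^2$. Applying (8) at the well-measured point of $I'$, and then on $J$, gives
$$\max m_t\ge F-0.05G,\qquad m_t(y)\le F-0.89G\quad\text{if }y\in J\text{ and }s_t^2(y)\le v. \tag{10}$$

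Suppose the rule selects $x\in J'$ with $s_t^2(x)\le v':=v\lambda/(32(1+\lambda))$. Put $\rho=v/8$ and $U=(x-\rho,x+\rho)$. Then $\bar U\subset J$, and $s_t^2\le v$ on $\bar U$ by Lemma 3(1). By (10) and (7),
$$\pi_t(U)\le e^2\eta^6e^{-0.84\eta G}\le e^{-\eta G/2}.$$

By Lemma 3(4), the function $u=\eta r_x$ agrees outside $U$ with a linear combination $u'$ of $\eta r_{x-\rho}$ and $\eta r_{x+\rho}$ whose coefficients have absolute sum at most $1/2$. Since $\Phi_t$ is convex, even and zero at zero, $\Phi_t(u')\le a_t^*/2$. By Lemma 3(1), both $|u|$ and $|u'|$ are at most $B=\eta v/\sqrt\lambda\le\eta\sigma^2$. Using (1) and Cauchy–Schwarz,
$$\tfrac12a_t^*\le\Phi_t(u)-\Phi_t(u')\le\mathbb E\log\big(1+e^{2B|Z|-\eta G/2}\big)\le e^{-\eta G/4}+2Be^{-\Lambda(\zeta/\sigma)/2},$$
because $\eta G/(8B)\ge\zeta/\sigma$. For L1, the difference is at most $2B^2\pi_t(U)$. Either bound contradicts (7) and (9) when $C_0$ is large.

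Every query in $J'$ after time $\tau$ therefore has variance above $v'$. By Lemma 3(2), each subinterval of length $v'/4$ receives at most $2\lambda/v'+1$ such queries. So, on $\mathcal E$, the interval $J'$ holds at most $C/\sigma^2$ queries at time $T$. This is also true if $\tau\ge T$.

**Returning to the prior.** Let $\tilde\varphi$ be the trapezoid supported on $J'$ and equal to one on its middle half. Consider the shifts
$$h_0=-G\varphi,\qquad h_1=-G\varphi+2G\tilde\varphi.$$
On $\mathcal E$, the target for $f_0+h_0$ gives $J'$ mass at most $8\sigma^{-2}e^{-0.99\eta G}\le e^{-\eta G/2}$. The target for $f_0+h_1$ gives at most the same mass to the complement of $J'$.

Split $\mathcal E$ according to whether $\pi_T(J')\ge1/2$. By (2), there are a fixed $h\in\{h_0,h_1\}$ and an event $\mathcal E'\subset\mathcal E$, with $Q(\mathcal E')\ge\sigma^2/8$, on which the KL error for $f_0+h$ is at least $\eta\sigma$.

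Let $P_h$ be the law under which all observations come from $f_0+h$. Let $\Delta_i$ be the difference between the means of $y_i$ under $Q$ and $P_h$. On $\mathcal E$, at most $C/\sigma^2$ of these are nonzero, and each is at most $2G$ in absolute value. Thus $\sum_i\Delta_i^2/\lambda\le C\zeta^2$. The variable $(dQ/dP_h)^2\exp(-\sum_i\Delta_i^2/\lambda)$ has $P_h$-mean one, so Cauchy–Schwarz gives
$$P_h(\mathcal E')\ge e^{-C\zeta^2}Q(\mathcal E')^2.$$

Finally, $\|h\|_0\le C\zeta$. By the Cameron–Martin formula, the law of $f_0+h$ has a density relative to the prior with second moment at most $e^{C\zeta^2}$. A second application of Cauchy–Schwarz gives
$$\mathbb P\big(D_{\rm KL}(\pi_T\|p_\eta)\ge\eta\sigma\big)\ge e^{-C\zeta^2}(\sigma^2/8)^4.$$
Since $\sigma\ge e^{-\zeta^2}$, the lemma follows. □

*Proof of Theorem 1(b).* Put $\zeta=\sqrt{\log\eta}$ and $g(z)=\eta\zeta^2/(z+\zeta)$. Let $z$ be the least number in $\{1,2,4,\dots\}$ with $\Lambda(z)\ge g(z)$. For large $\eta$ we have $z\ge2$, so $\Psi\le2g(z/2)\le4g(z)$. If $z>\eta$, then $\Psi\le4\log\eta$ and there is nothing to prove.

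Otherwise take $\sigma=\min(\sigma_0,\zeta/z)\ge1/\eta$. The left side of (7) is at least $\sigma_0g(z)\ge\sigma_0\Psi/4$. Lemma 4 gives expected error at least $\eta^{-C_0}$ whenever $C_0\log(\eta T)\le\sigma_0\Psi/4$. Any $\theta>C_0$ works. □

*Proof of Corollary 1.* Use $\zeta^2=\log(1/\sigma)$. For Gaussian $Z$, we have $\Lambda(z)\ge z^2/2$. Then $\sigma=(2C_0\log(\eta T))^{-1/2}$ satisfies (7) for $T\le e^{c\eta^{2/3}}$, and the expected error is at least $\eta\sigma^{1+C_0}$. For L1 and L3, choose a constant $\sigma$ so small that $\Lambda(\zeta/\sigma)=\infty$. Then (7) holds for $T\le e^{c\eta}$. □

### A.4 Finite state spaces

For Gaussian $Z$, the inequality $\log(1+y)\le y$ gives
$$V(q,b)\le q(e^{b^2/2}-1). \tag{11}$$

*Proof of Theorem 2.* **Upper bound.** Apply Lemma 2 to single states, so that $\omega_t=0$, and put $z=(\frac23\kappa\log\eta)^{1/3}$.

If $w\le\eta^{2/3}\log\eta$, then $\zeta(w)^2\le(\frac43+o(1))\log\eta$. Completing the square gives $w\zeta(w)-zw^2/(2\kappa)\le(1+o(1))z^2$. For larger $w$ this expression is negative, because $zw/(2\kappa)\ge c\log\eta>\zeta(w)$. As $\Lambda(z)=(\frac12+o(1))z^2$, equations (3) and (5) yield
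$$R_t>\varepsilon\quad\Longrightarrow\quad a_t^*\ge e^{-(3/2+o(1))z^2}, \tag{12}$$
uniformly over models.

Next suppose the selected state $x$ has already been queried $n\ge4\eta^2$ times, so $s_t^2(x)\le\lambda/n$. Let $M$ be the largest value of $qw^2$ over pairs of states. For each pair, the values of $\eta r_x$ differ by at most $w/\sqrt n\le1$. Equations (4) and (11) give $a_t^*\le K^2M/n$. For the maximizing pair, Lemma 1 and $w\le2\eta$ give
$$a_t^*\ge cqw^4/\eta^4\ge cM^2/\eta^4.$$
Eliminating $M$ shows that $a_t^*\le C\eta^4/n^2$.

Together with (12), this limits each state to $e^{(3/4+o(1))z^2}$ queries before $R_t\le\varepsilon$. Optional stopping gives the upper bound, since $\frac34z^2=(\frac3{16})^{1/3}(\kappa\log\eta)^{2/3}$.

**Lower bound.** Fix a small $\delta>0$ and set
$$\zeta^2=(\tfrac43-\delta)\log\eta,\qquad z^3=\zeta^2\kappa/2,\qquad w=\zeta\kappa/z,\qquad v=e^{-(3/4-\delta)z^2}.$$
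Then $w=\eta^{2/3+o(1)}$, $w^2/(2\kappa)=z$ and $\zeta w=2z^2$.

Let $A,D,U$ be independent centered Gaussians with variances $1-w^2/\eta^2$, $w^2/\eta^2$ and $v$. Take $\mu=(\frac14,\frac14,\frac12,0)$ and
$$f(1)=A-\frac D2+\frac U\eta,\quad f(2)=A-\frac D2,\quad f(3)=A+\frac D2-\frac{2z^2}\eta,\quad f(4)=U.$$
Any further states have zero mass and $f=0$. All variances are at most one for large $\eta$.

Suppose that only state 4 has been queried, for $t\le\lambda/v$ rounds. The posterior variance of $U$ then lies in $[v/2,v]$. By Doob's inequality, $U$ and all its posterior means lie in $[-1,1]$ with probability at least $1-v$. On this event,
$$\pi_t(1),\pi_t(2)\ge c,\qquad \pi_t(3)\le2e^{-2z^2}.$$
Applying (3) to states 1 and 2 gives $a_t(4)\ge cv^2$.

For $x\in\{1,2,3\}$, the values of $\eta r_x$ at states 1 and 2 differ by at most $v/(\eta\sqrt\lambda)$. They differ from its value at state 3 by at most $(1+o(1))z$. Equations (4) and (11) give
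$$a_t(x)\le Cv^2/\eta^2+e^{-(3/2+o(1))z^2}=o(v^2).$$
Thus, on this event, OneStep queries only state 4 for $\lfloor\lambda/v\rfloor$ rounds.

Independently, $\eta D\ge(\zeta+1)w$ with probability $\eta^{-2/3+\delta/2+o(1)}$. In that case $p_\eta(\{1,2\})\le2e^{-w}$, and (2) gives error at least $w/2-C$. The expected error is therefore at least $\eta^{\delta/2+o(1)}$, which eventually exceeds $\varepsilon$. Letting $\delta\to0$ completes the proof. □

### A.5 The fourth-cumulant rule

*Proof of Proposition 1.* Let $q=\pi_t(1)\pi_t(2)$. The L2 score of state $x$ is
$$\frac{qb^2}2\Big(1-\frac{(6q-1)b^2}4\Big),\qquad b=\frac{\eta s_t^2(x)}{\sqrt{\lambda+s_t^2(x)}}.$$
An unqueried state has $b^2=b_0^2:=\eta^2/(1+\lambda)>8$. Choose $q_0<1/4$ with $(6q_0-1)b_0^2>4$. For $q\ge q_0$, the score is concave in $b^2$, zero at zero and negative at $b_0^2$. It is therefore strictly larger at every smaller $b$. After the first query, L2 repeats that state as long as $q\ge q_0$.

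Under repeated queries, the posterior mean of that state is a Brownian motion observed at times in $[0,1]$. With positive probability it stays so close to zero that $q\ge q_0$ forever. On this event the other state keeps its prior law. Jensen's inequality over the value at the queried state then gives $R_t\ge V(q_0,\eta)>0$ for all $t$, with $V$ computed for Gaussian $Z$. □
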